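# Convex Fairness Penalties That Are Tight on Average under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex fairness penalties for generalized linear models (GLMs) are easy to optimize, but little is known about how closely they can follow the disparity they bound. We answer this question, on average over Gaussian coefficient vectors of norm about one, for features in $\mathbb R^p$ that satisfy a Poincaré inequality within each group and outcome.

The main step is a normal approximation theorem. For smooth test functions, the distance from the linear component to a Gaussian is bounded, at every coefficient vector, by one convex function with average $O(\sqrt{\log p/p})$. If the third central moments vanish, the average can be made $O(\log^2p/p)$. Both exponents are optimal. After rescaling, the second rate applies to every centrally symmetric isotropic convex body.

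This yields a fairness penalty whose average is within a factor 13 of the best convex upper bound, up to these additive terms. In contrast, the coupling penalty of Do et al. (2022) can stay of order one when ours tends to zero. For logistic regression with a common isotropic covariance and means in a random low-dimensional subspace, our penalty recovers the whole nonconvex trade-off between accuracy and disparity over bounded coefficients, up to $O(\sqrt{\log p/p})$.

## 1 Introduction

A GLM predicts through its linear component $\beta\cdot X$. Equalized odds (Hardt et al., 2016) asks that this component have the same law in every group, given the outcome. The coefficient vectors that meet this requirement do not form a convex set in general, so training methods often replace it with a convex penalty.

Do et al. (2022) proposed a penalty that serves many outcome types. If $X^0$ and $X^1$ are the features of two groups with the same outcome, they bound the squared gaps in expected prediction and expected log-likelihood by a multiple of
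$$\mathbb E(\beta\cdot X^0-\beta\cdot X^1)^2. \tag{1}$$
They left the tightness of this bound open. Their estimator pairs the groups independently, so (1) contains the variances of both linear components. It is then large for a perfectly fair model, unless the predictions are nearly constant given the outcome.

Is such a loss forced by convexity? In high dimension most linear components are nearly Gaussian, which suggests that matching two moments should suffice. But a convex penalty can exploit this only if the nearly Gaussian directions contain a large *convex* set. Theorems about typical directions do not imply this, and it can fail (Proposition 4.2(d)). We prove it under a Poincaré inequality. Our contributions are:

- Convex upper bounds on the normal approximation error, for smooth test functions, with average $O(\sqrt{\log p/p})$ in general and $O(\log^2p/p)$ when third central moments vanish (Theorems 3.3 and 3.4);
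- A fairness penalty that is optimal on average among all convex upper bounds, up to a constant factor and these additive terms, with lower bounds that match both exponents (Theorem 4.1 and Proposition 4.2);
- Near-optimality of the resulting logistic model in a random-signal setting, and a version of the penalty that can be estimated and optimized with polynomial resources at any fixed tolerance (Theorem 4.3 and Proposition 5.1).

All proofs are in Appendix A.

## 2 Related Work

Several convex methods constrain means or pairwise differences of the linear component (Zafar et al., 2017; Bechavod and Ligett, 2017; Berk et al., 2017). Lohaus et al. (2020) showed that common relaxations can be satisfied by unfair models. Woodworth et al. (2017) gave a hardness result for equalized odds and proposed a second-moment relaxation, which is exact for jointly Gaussian data.

The study of typical projections goes back to Sudakov (1978), and Klartag (2007) proved that they are nearly Gaussian for all isotropic log-concave laws. Bobkov, Chistyakov and Götze (2020) obtained the average rate $\log p/p$ under a Poincaré inequality. Klartag (2026) removed the logarithm in the log-concave case. These results do not describe the shape of the set of good directions.

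Bounds for each individual direction are known under independence or strong symmetry (Meckes and Meckes, 2007). The closest result is due to Klartag (2009). It bounds the error by $C\sum_j\beta_j^4$ for unit $\beta$, provided that the law is isotropic, log-concave and *unconditional*, meaning invariant under all coordinate sign changes. Theorem 3.4 reaches the same exponent under central symmetry alone, which no sum of fourth powers of linear forms can do (Proposition 4.2(c)).

Convex sets of nearly Gaussian directions are also the main hypothesis of the universality theory of Montanari and Saeed (2022), who construct them for particular feature models. Theorem 3.3 constructs a large one for every law with a bounded Poincaré constant.

**Table 1.** Normal approximation of $\beta\cdot X$. The earlier results use the Kolmogorov distance. Ours use smooth test functions, and also the Wasserstein distance in Theorem 3.3.

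| Result | Assumption | Convex bound for each direction | Average error |
|---|---|---|---|
| Berry–Esseen | independent coordinates | ✓ | $p^{-1/2}$ |
| Klartag (2009) | log-concave, unconditional | ✓ | $p^{-1}$ |
| Bobkov et al. (2020) | Poincaré | | $p^{-1}\log p$ |
| Klartag (2026) | log-concave | | $p^{-1}$ |
| Theorem 3.3 | Poincaré | ✓ | $p^{-1/2}\sqrt{\log p}$ |
| Theorem 3.4 | Poincaré, zero third moments | ✓ | $p^{-1}\log^2p$ |

Our proofs borrow the Stein kernels of Courtade, Fathi and Pananjady (2019), their iteration (compare Fathi, 2021), and the cumulant expansion of Barbour (1986). We also use convex-order duality in the style of Strassen (1965), and a mutual information bound (Russo and Zou, 2016) applied at several scales, as in Asadi et al. (2018).

## 3 Problem Formulation

### 3.1 Notation and Problem Definition

There are $K$ groups, and $X^{ky}\in\mathbb R^p$ denotes the features of group $k$ given the outcome $y$, discretized if necessary. We mostly fix an outcome and two groups, and write $X^0,X^1$ for their features. Set
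$$\delta=\mathbb EX^0-\mathbb EX^1,\qquad \Gamma=\operatorname{Cov}X^0-\operatorname{Cov}X^1,\qquad |\Gamma|=(\Gamma^2)^{1/2}.$$
For vectors, $|\cdot|$ is the Euclidean norm. Throughout, $z\sim\mathcal N(0,I_p)$, $g=z/\sqrt p$ and $L=\log(2p)$. The constants $C,c>0$ are universal unless stated otherwise.

**Definition 3.1 (Poincaré inequality).** A random vector $X$ with finite moments satisfies (P) if
$$\operatorname{Var}f(X)\le\mathbb E|\nabla f(X)|^2 \tag{P}$$
for every $C^1$ function $f$ whose gradient has polynomial growth.

The constant 1 fixes the scale of the features, and it forces $\operatorname{Cov}X\preceq I$. Condition (P) is preserved by products and by 1-Lipschitz maps. So, after rescaling, it passes to the last layer of a fixed Lipschitz network.

By the Kannan–Lovász–Simonovits theorem (see Bizeul, Klartag and Lehec, 2026), every log-concave law with covariance at most $cI$ satisfies (P). Conditioning on an outcome generated by a canonical GLM preserves log-concavity. These facts only supply examples, and our proofs do not use them.

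### 3.2 A Disparity Measure for GLMs

Let $\mathcal H$ be the set of $C^6$ functions $h:\mathbb R\to\mathbb R$ whose derivatives of orders 1 to 6 are bounded by 1.

**Definition 3.2 (Disparity, validity and size).** The *disparity* of $\beta$ is
$$d(\beta)=\sup_{h\in\mathcal H}\big|\mathbb Eh(\beta\cdot X^0)-\mathbb Eh(\beta\cdot X^1)\big|.$$
A penalty $\Phi:\mathbb R^p\to[0,\infty)$ is *valid* if $\Phi(\beta)\ge d(\beta)$ for every $\beta$. Its *size* is $\mathbb E\Phi(g)$.

We have $d(\beta)=0$ exactly when the two linear components have the same law. The class $\mathcal H$ is invariant under translations, so intercepts play no role. Up to a constant factor it contains the logistic mean function and log-likelihood. For logistic regression, $d$ therefore controls both criteria of Do et al. For the normal family those criteria depend only on the first two moments. Multinomial and Poisson outcomes are treated in Theorem 4.1 and Proposition 5.2.

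### 3.3 Convex Bounds for the Linear Component

In the next two theorems, $X$ is centered and satisfies (P), and $G$ is a centered Gaussian vector with the same covariance. Isotropy is not assumed.

**Theorem 3.3.** *There is a function $\Lambda_3$, the cube of a norm on $\mathbb R^p$, with $\mathbb E\Lambda_3(g)\le C\sqrt{L/p}$ and the following properties.*

*(a) If $H:\mathbb R^q\to\mathbb R$ is $C^3$ with third partial derivatives bounded by 1, then for all $\beta_1,\dots,\beta_q$,*
$$\big|\mathbb EH(\beta_1\cdot X,\dots,\beta_q\cdot X)-\mathbb EH(\beta_1\cdot G,\dots,\beta_q\cdot G)\big|\le\frac{q^2}3\sum_{a=1}^q\Lambda_3(\beta_a).$$

*(b) Whenever $\operatorname{Var}(\beta\cdot X)>0$, the Wasserstein distance satisfies*
$$W_1(\beta\cdot X,\beta\cdot G)\le\frac{2\Lambda_3(\beta)}{\operatorname{Var}(\beta\cdot X)}.$$

This has the form of Lyapunov's theorem for independent coordinates, with $\Lambda_3(\beta)$ in place of $\sum_j|\beta_j|^3$. Our main theorem shows that skewness is the only obstacle to a much faster rate.

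**Theorem 3.4.** *There is an even convex function $\Lambda_4\ge0$ with $\mathbb E\Lambda_4(g)\le CL^2/p$ such that, for every $\beta\in\mathbb R^p$ and $h\in\mathcal H$,*
$$\big|\mathbb Eh(\beta\cdot X)-\mathbb Eh(\beta\cdot G)\big|\le\tfrac16\big|\mathbb E(\beta\cdot X)^3\big|+\Lambda_4(\beta).$$

Suppose that $X$ is centrally symmetric. By Markov's inequality, there is then a symmetric convex set that contains $g$ with probability at least $0.99$ and on which the error is uniformly $O(L^2/p)$.

The proof rests on an inequality for tensors. A *flattening* of a tensor $T$ is the matrix obtained by splitting its slots into two nonempty sets. Let $\|T\|_\flat$ be the largest operator norm of a flattening. Call a finitely supported random vector $\theta$ *dominated* if $\mathbb E\Phi(\theta)\le\mathbb E\Phi(z)$ for every convex $\Phi:\mathbb R^p\to\mathbb R$.

**Lemma 3.5.** *Let $T$ be a symmetric tensor of order $r\in\{4,5\}$ on $\mathbb R^p$ with $\|T\|_\flat\le1$. Every dominated $\theta$ satisfies*
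$$\mathbb E|T(\theta,\dots,\theta)|\le CL^2p^{r/2-1}.$$

The idea is that the large eigenvalues of the matrix $T(\theta,\dots,\theta,\cdot,\cdot)$ can be recovered from very noisy copies of $\theta$. Such copies carry little information about $\theta$, so a dominated vector cannot align with the corresponding eigenvectors.

### 3.4 The Fairness Penalty

Apply Theorem 3.3 to the centered versions of $X^0$ and $X^1$, and call the resulting functions $\Lambda^0$ and $\Lambda^1$. Our penalty is
$$\mathcal P(\beta)=|\beta\cdot\delta|+\tfrac12\beta^\top|\Gamma|\beta+\Lambda^0(\beta)+\Lambda^1(\beta), \tag{2}$$
and we put $\rho=\sqrt{L/p}$. If both groups have vanishing third central moments, we may use Theorem 3.4 instead and put $\rho=L^2/p$. We call these the *third-order* and *fourth-order* versions.

With several groups and outcomes, $d$ and $\mathcal P$ denote maxima over all outcomes and all pairs of groups. The fair GLM minimizes the expected negative log-likelihood subject to $\mathcal P(\beta)\le\varepsilon$. For a canonical link this is a convex problem.

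## 4 Tightness

**Theorem 4.1.** *Let $X^0$ and $X^1$ satisfy (P). The penalty $\mathcal P$ is convex and valid, and every valid convex penalty $\Phi$ satisfies*
$$\mathbb E\mathcal P(g)\le13\,\mathbb E\Phi(g)+C\rho.$$
*Moreover, let $H:\mathbb R^q\to\mathbb R$ be $C^3$ with partial derivatives of orders 1 to 3 bounded by 1. For the third-order version, the gap between the two groups in $\mathbb EH(\beta_1\cdot X,\dots,\beta_q\cdot X)$ is at most $q^2\sum_a\mathcal P(\beta_a)$.*

The competitor $\Phi$ may depend on the two laws in any way. Thus the least size of a valid convex penalty is
$$\frac{|\delta|}{\sqrt p}+\frac{\operatorname{tr}|\Gamma|}{p},$$
up to constant factors and an additive $O(\rho)$. The last sentence of the theorem covers multinomial outcomes, since the softmax function and its log-likelihood have bounded derivatives.

**Proposition 4.2.** *In each example below, $X^1$ is Gaussian with the mean and covariance of $X^0$, and $p$ is sufficiently large.*

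*(a) For a product law $X^0$ satisfying (P), every valid convex penalty has size at least $c/\sqrt p$.*

*(b) For a symmetric product law $X^0$ satisfying (P), $\mathbb Ed(g)\ge c/p$. For this law, the square root of (1) has size at least $c$ under every coupling of $X^0$ and $X^1$.*

*(c) If $p$ is an even square, there is a symmetric law $X^0$ satisfying (P) for which every valid penalty of the form $\sum_i(\beta\cdot v_i)^4$ has size at least $c/\sqrt p$.*

*(d) If $p$ is even, there is an isotropic mixture $X^0$ of two centered Gaussians with $\mathbb Ed(g)\le C/p$ for which every valid convex penalty has size at least $c$.*

Parts (a) and (b) show that the exponents in Theorems 3.3 and 3.4 cannot be improved. In (b), our penalty has size $O(L^2/p)$, within $O(L^2)$ of the disparity itself. The bound of Do et al. is larger by a factor of at least $cp/L^2$, however the groups are paired. Part (d) shows that (P) cannot be replaced by the assumption that typical projections are nearly Gaussian.

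Size is an average, whereas training selects a particular $\beta$. In the following model the penalty is also tight for the trained coefficients. Let $\mathcal L(b,\beta)$ be the expected logistic loss with intercept $b$.

**Theorem 4.3.** *Let the outcome be binary and let $X^{ky}=m^{ky}+\xi^{ky}$. Assume that the $\xi^{ky}$ are centered, satisfy (P) and have a common covariance $\sigma^2I$. Their laws are fixed and may otherwise differ. Let $E\subseteq\mathbb R^p$ be a uniformly random subspace of dimension $J$, and use the third-order penalty. With probability at least $1-\eta$ over $E$, for all means $m^{ky}\in E$ and all $\varepsilon,B\ge0$,*
$$\inf_{\substack{b,\ |\beta|\le B\\ \mathcal P(\beta)\le\varepsilon+C'B^3\rho}}\mathcal L(b,\beta)\ \le\ \inf_{\substack{b,\ |\beta|\le B\\ d(\beta)\le\varepsilon}}\mathcal L(b,\beta)+C'B^3\rho,$$
*where $C'$ depends only on $K$, $J$ and $\eta$.*

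Every model feasible on the left has disparity at most $\varepsilon+C'B^3\rho$. In the same setting, (1) under independent pairing is at least $2\sigma^2|\beta|^2$. It can therefore certify a gap of $\varepsilon$ only when $|\beta|=O(\varepsilon/\sigma)$.

## 5 Optimization

The function $\Lambda_3$ is defined through the population law, and $\Lambda_4$ comes from a separation argument. At a fixed tolerance there is an explicit substitute. Let $\kappa_r$ be the cumulant tensor of order $r$. Let $N_r(\beta)$ be the operator norm of $\kappa_r(\beta,\cdot,\dots,\cdot)$, arranged as a $p\times p^{r-2}$ matrix. Superscripts indicate the group.

**Proposition 5.1.** *For all $\varepsilon,B>0$ there are $R$, $C_0$ and $C_1$, depending only on $\varepsilon$ and $B$, such that*
$$\mathcal P_R(\beta)=|\beta\cdot\delta|+\tfrac12\beta^\top|\Gamma|\beta+C_0\sum_{r=3}^R\big(N_r^0(\beta)+N_r^1(\beta)\big)$$
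*has the following properties.*

*(a) For any two laws with finite moments, $d(\beta)\le\mathcal P_R(\beta)+\varepsilon$ whenever $|\beta|\le B$.*

*(b) Under (P), the last term has size at most $C_1\sqrt{L/p}$.*

*(c) Under (P), the plug-in version from $n$ independent samples per group satisfies $\mathbb E\sup_{|\beta|\le B}|\widehat{\mathcal P}_R-\mathcal P_R|\le C_1p^R/\sqrt n$.*

Each $N_r$ is the operator norm of a matrix that is linear in $\beta$. A bound on $\mathcal P_R$ is therefore a semidefinite constraint of size $p^{O(R)}$. By (a), the fairness guarantee holds even when (P) fails.

The same seminorms handle the exponential link.

**Proposition 5.2.** *Let $X^0$ and $X^1$ satisfy (P), and let $B<1$. There is a seminorm $\Lambda$ of size at most $C_B\sqrt{L/p}$ such that, for $|\beta|\le B$,*
$$\Big|\log\frac{\mathbb Ee^{\beta\cdot X^0}}{\mathbb Ee^{\beta\cdot X^1}}\Big|\le|\beta\cdot\delta|+\tfrac12\beta^\top|\Gamma|\beta+\Lambda(\beta).$$

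Some restriction on $B$ is necessary, because under (P) these expectations can be infinite at $|\beta|=2$.

## 6 Conclusions

Under a Poincaré inequality, a large convex set of coefficient vectors gives nearly Gaussian linear components. The best worst-case error on average is $p^{-1/2}$ in general and $p^{-1}$ for symmetric laws, up to logarithms. As a result, a convex fairness penalty must pay for differences in means and covariances, but on average it pays very little for anything else.

The results have limits. Condition (P) excludes discrete features. Outside the model of Theorem 4.3, tightness is an average statement, and a particular fair model may still receive a large penalty. The $p^{-1}$ rate is proved for smooth test functions only, and we have no efficient construction of $\Lambda_4$. Finding one, and removing the logarithms, are natural next problems.

## A Proofs

### A.1 Preliminaries

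We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

**Matrix Gaussian series** (Tropp, 2012). Let $A_j$ be $d_1\times d_2$ matrices, and let $v=\max(\|\sum A_jA_j^\top\|,\|\sum A_j^\top A_j\|)$. Then $\mathbb P(\|\sum z_jA_j\|\ge t)\le(d_1+d_2)e^{-t^2/2v}$. Integrating gives, for $n\ge1$,
$$\Big(\mathbb E\big\|\textstyle\sum_jz_jA_j\big\|^n\Big)^{1/n}\le C\sqrt{v\,(n+\log(d_1+d_2))}. \tag{3}$$

Write $T(x)$ for the contraction of one slot of $T$ with $x$. Each flattening of $T(z)$ is such a series. Its two variance parameters are the squared norms of the flattenings of $T$ that attach the contracted slot to the rows or to the columns. Hence, for tensors of order 3, 4 or 5,
$$\|T(x)\|_\flat\le|x|\,\|T\|_\flat,\qquad\big(\mathbb E\|T(z)\|_\flat^n\big)^{1/n}\le C\sqrt{n+L}\,\|T\|_\flat. \tag{4}$$

In Sections A.1–A.4, $X$ is centered, satisfies (P) and has covariance $\Sigma$.

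**Lemma A.1.** *There is a linear map $a\mapsto\mathcal Sa$, from square-integrable functions of $X$ to square-integrable vector fields, such that for all $f$ as in (P),*
$$\operatorname{Cov}(a,f)=\mathbb E[\mathcal Sa\cdot\nabla f],\qquad\mathbb E|\mathcal Sa|^2\le\operatorname{Var}a.$$

*Proof.* This is the argument of Courtade et al. (2019). By (P), the map $\nabla f\mapsto\operatorname{Cov}(a,f)$ is a well-defined functional of norm at most $\sqrt{\operatorname{Var}a}$ on the gradients in $L^2$. Let $\mathcal Sa$ be its Riesz representative in their closure. ∎

**Lemma A.2.** *For $r\ge3$, the flattenings of $\kappa_r$ with one or two slots on one side have norm at most $(r-1)!$. In particular, $\|\kappa_r\|_\flat\le24$ for $r\le5$.*

Cumulant bounds of this kind also appear in the recent proofs of the Kannan–Lovász–Simonovits theorem.

*Proof.* Let $\psi(t)=\sum_{r\ge2}\kappa_r(t^{\otimes r})/r!$. Define the symmetric Appell tensors $A_j(x)$ by the formal series
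$$e^{t\cdot x-\psi(t)}=\sum_j\langle A_j(x),t^{\otimes j}\rangle/j!.$$
For $j\ge1$ we have $\mathbb EA_j(X)=0$. For symmetric $U$ we have $\partial_i\langle A_j,U\rangle=j\langle A_{j-1},U(e_i)\rangle$. So (P) and induction give
$$\mathbb E\langle A_j(X),U\rangle^2\le(j!)^2\|U\|_F^2.$$

The expectation of the product of the series at $s$ and at $t$ is $e^{\psi(s+t)-\psi(s)-\psi(t)}$. Comparing terms of degree 1 and 2 in $s$ gives
$$\mathbb E\langle A_1,s\rangle\langle A_j,t^{\otimes j}\rangle=\kappa_{j+1}(s,t^{\otimes j}),$$
$$\mathbb E\langle A_2,s^{\otimes2}\rangle\langle A_j,t^{\otimes j}\rangle=\kappa_{j+2}(s,s,t^{\otimes j})+\sum_{i=1}^{j-1}\binom ji\kappa_{i+1}(s,t^{\otimes i})\,\kappa_{j-i+1}(s,t^{\otimes(j-i)}).$$
These identities extend linearly to symmetric tensors, on which the flattening norms of a symmetric tensor are attained. By Cauchy–Schwarz, the first identity bounds the one-slot flattening of $\kappa_{j+1}$ by $j!$. Operator norms multiply under tensor products. The second identity therefore bounds the two-slot flattening of $\kappa_{j+2}$ by $2\,j!+(j-1)\,j!=(j+1)!$. ∎

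### A.2 Theorem 3.3

**Two seminorms.** Let $\tau=\tau(X)$ be the matrix with rows $\mathcal SX_i$. Lemma A.1 gives
$$\mathbb E[Xf]=\mathbb E[\tau\nabla f],\qquad\mathbb E\tau=\Sigma,\qquad\mathbb E|\tau^\top v|^2\le|v|^2. \tag{5}$$
For $f\in C^1$ with bounded gradient, define
$$M(f)=\mathbb E[(\tau-\Sigma)f],\qquad[f]^2=\mathbb E|\nabla f|^2+\mathbb E|\tau\nabla f|^2.$$
Then set
$$N(\beta)=\sup_{[f]\le1}|M(f)\beta|,\qquad Q(\beta)^2=|\beta|^2+\mathbb E|\tau\beta|^2.$$
By (5), $\mathbb E\|\tau\|_F^2\le p$, so $\mathbb EQ(g)^2\le2$. As $Q$ is a Euclidean norm, also $\mathbb EQ(g)^3\le C$.

**The size of $N$.** Subtracting a constant, assume $\mathbb Ef=0$. Applying (5) to the functions $x_jf(x)$ gives
$$M(f)=\mathbb E[XX^\top f]-\mathbb E[(\tau\nabla f)X^\top].$$
For any matrix $S$ we have $\mathbb E|SX|^2\le\|S\|_F^2$, and hence $\operatorname{Var}(X^\top SX)\le4\|S\|_F^2$ by (P). Pairing the last display with $S$, and using (P) for $f$, we get
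$$\|M(f)\|_F\le2(\mathbb E|\nabla f|^2)^{1/2}+(\mathbb E|\tau\nabla f|^2)^{1/2}\le\sqrt5\,[f]. \tag{6}$$

Since $[\cdot]$ is a Hilbert seminorm, the closure of $\{M(f):[f]\le1\}$ is an ellipsoid $\{\sum_{a\le p^2}u_aM_a:|u|\le1\}$. Thus $N(\beta)=\|\sum_j\beta_jA_j\|$, where $A_j$ is the $p\times p^2$ matrix with columns $M_ae_j$.

The matrix $\sum_jA_j^\top A_j$ is the Gram matrix of the $M_a$, so its norm is at most 5 by (6). For the other variance parameter, (P) and (5) give
$$v^\top\Big(\sum_jA_jA_j^\top\Big)v=\sum_j\sup_{[f]\le1}\operatorname{Cov}\big((\tau^\top v)_j,f\big)^2\le\mathbb E|\tau^\top v|^2\le|v|^2.$$
By (3), $\mathbb EN(g)^3\le C\rho^3$, where $\rho=\sqrt{L/p}$. Define
$$\Lambda_3(\beta)=\rho\,\max\{N(\beta)/\rho,\ Q(\beta)\}^3.$$
This is the cube of a norm, and $\mathbb E\Lambda_3(g)\le C\rho$. For any three vectors,
$$|\beta_a|\,N(\beta_b)\,Q(\beta_c)\le\big(\Lambda_3(\beta_a)\Lambda_3(\beta_b)\Lambda_3(\beta_c)\big)^{1/3}. \tag{7}$$

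**Part (a).** Take $G$ independent of $X$, and put $X_t=\sqrt tX+\sqrt{1-t}\,G$. By (5) and Gaussian integration by parts, for $0<t<1$,
$$\frac d{dt}\mathbb EH(\beta_1\cdot X_t,\dots,\beta_q\cdot X_t)=\frac12\sum_{a,b}\beta_a^\top M(f_{ab})\beta_b.$$
Here $f_{ab}(X)$ is the expectation over $G$ of $\partial_a\partial_bH(\beta_1\cdot X_t,\dots,\beta_q\cdot X_t)$. Its gradient is a combination of the $\beta_c$ with coefficients bounded by $\sqrt t$, so $[f_{ab}]\le\sqrt t\sum_cQ(\beta_c)$. Integrating over $t$ and using (7) bounds the error by
$$\frac13\Big(\sum_a\Lambda_3(\beta_a)^{1/3}\Big)^3\le\frac{q^2}3\sum_a\Lambda_3(\beta_a).$$

**Part (b).** Let $s^2=\beta^\top\Sigma\beta$, and let $h$ be $C^1$ and 1-Lipschitz. Stein's equation
$$s^2u'(x)-xu(x)=h(x)-\mathbb Eh(\beta\cdot G)$$
has a $C^2$ solution with $|u''|\le2/s^2$ (Chen et al., 2011, Lemma 2.4, after scaling). Put $f(x)=u'(\beta\cdot x)$, so that $[f]\le2Q(\beta)/s^2$. By (5),
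$$\mathbb Eh(\beta\cdot X)-\mathbb Eh(\beta\cdot G)=-\beta^\top M(f)\beta.$$
Now apply (7) and take the supremum over $h$. ∎

### A.3 Lemma 3.5

**An information bound.** Let $Y$ be a random vector jointly distributed with $\theta$. Let $D$ be a symmetric matrix, depending only on $Y$, that always satisfies $\|D\|\le s$ and $\|D\|_*\le t$. We claim that
$$\mathbb E|\theta^\top D\theta|\le2t+4s\,I(\theta;Y), \tag{8}$$
where $I$ is the mutual information.

For a fixed matrix $0\preceq S\preceq I/4$, domination gives
$$\mathbb Ee^{\theta^\top S\theta}\le\det(I-2S)^{-1/2}\le e^{2\operatorname{tr}S}.$$
Condition on $Y$ and take $S=|D|/4s$. The Donsker–Varadhan inequality bounds $\mathbb E[\theta^\top S\theta\mid Y]$ by $2\operatorname{tr}S$ plus the relative entropy of the conditional law of $\theta$ with respect to its unconditional law. Averaging over $Y$ proves (8).

**Noisy copies.** Let $A=T(\theta,\dots,\theta,\cdot,\cdot)$. We must bound $\mathbb E|\theta^\top A\theta|$. Put $w=p^{(r-4)/2}$ and $j_*=\lceil\log_2\sqrt p\rceil$. For $0\le j\le j_*$ and $1\le i\le r-2$, let $z_{ji}$ be standard Gaussian vectors, independent of each other and of $\theta$. Define
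$$Y_{ji}=\theta+2^{j/2}z_{ji},\qquad Y_j=(Y_{ji})_{i\le r-2},\qquad\widetilde A_j=T(Y_{j1},\dots,Y_{j,r-2},\cdot,\cdot).$$
The mutual information is at most the expected relative entropy of the law of the observations given $\theta$ with respect to the law of the noise alone. Since $\mathbb E|\theta|^2\le p$, this gives
$$I(\theta;Y_j,Y_{j+1})\le3\cdot2^{-j}p. \tag{9}$$

**A good event.** Powers of seminorms are convex, so by domination the moment bound in (4) also holds with $\theta$ in place of $z$. Likewise $\mathbb E|\theta|^n\le\mathbb E|z|^n$. Apply Markov's inequality with $n=\lceil20L\rceil$. Outside an event of probability at most $CL(2p)^{-20}$, the following hold:

1. $|\theta|\le C\sqrt p$ and $\|T(\theta)\|_\flat\le C\sqrt L$.
2. For each $j$, when $T$ or $T(\theta)$ is contracted successively with distinct vectors $z_{ji}$, each contraction that leaves at least two slots multiplies $\|\cdot\|_\flat$ by at most $C\sqrt L$.

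For item 2 we apply (4) conditionally on the vectors already used. There are $O(L)$ such contractions in total. Call this good event $\mathcal E$. On it,
$$\|A\|_F\le\|T(\theta)\|_\flat\,|\theta|^{r-3}\le C\sqrt{Lp}\,w=:F.$$

Expand $\widetilde A_j-A$ by multilinearity. On $\mathcal E$, for $r=4$, its operator norm is at most $CL(2^{j/2}+2^j)$. For $r=5$ it is at most
$$C\big(2^{j/2}L\sqrt p+2^jL^{3/2}+2^{3j/2}L^{3/2}\big).$$
The first term here bounds the contraction with the second copy of $\theta$ by the first inequality in (4). We have $2^{j/2}\le2p^{1/4}$ and $\sqrt L\le Cp^{1/4}$. So in both cases
$$\|\widetilde A_j-A\|\le s_j:=C_2Lw2^j\quad\text{on }\mathcal E.$$
We choose the constant $C_2$ large enough that also $s_{j_*}\ge F$.

**Thresholding.** Form $\widehat A_j$ from the symmetric matrix $\widetilde A_j$ by deleting the eigenvalues of absolute value at most $2s_j$. On $\mathcal E$ we have $\|\widehat A_j-A\|\le3s_j$ and $\widehat A_{j_*}=0$.

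Suppose that the $i$-th singular value $\sigma_i(\widetilde A_j)$ exceeds $2s_j$. Weyl's inequality gives $\sigma_i(A)>s_j$, and then $\sigma_i(\widetilde A_j)\le2\sigma_i(A)\le2\sigma_i(A)^2/s_j$. Hence $\|\widehat A_j\|_*\le2F^2/s_j$. It follows that on $\mathcal E$,
$$\|\widehat A_j-\widehat A_{j+1}\|\le9s_j,\qquad\|\widehat A_j-\widehat A_{j+1}\|_*\le3F^2/s_j.$$
Let $D_j=\widehat A_j-\widehat A_{j+1}$ when these two bounds hold, and $D_j=0$ otherwise. Then $D_j$ depends only on $(Y_j,Y_{j+1})$, and on $\mathcal E$,
$$A=(A-\widehat A_0)+\sum_{j<j_*}D_j.$$
By (8) and (9),
$$\mathbb E\big[|\theta^\top A\theta|\mathbf 1_{\mathcal E}\big]\le3s_0p+\sum_{j<j_*}\Big(\frac{6F^2}{s_j}+108\,s_j2^{-j}p\Big)\le CL^2wp.$$

Off $\mathcal E$ we use $|\theta^\top A\theta|\le|\theta|^r$. By Cauchy–Schwarz and domination, this part contributes at most $(\mathbb E|z|^{2r})^{1/2}\,\mathbb P(\mathcal E^c)^{1/2}\le C$. Finally, $wp=p^{r/2-1}$. ∎

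### A.4 Theorem 3.4

We first turn bounds for dominated vectors into convex upper bounds.

**Lemma A.3.** *Let $F:\mathbb R^p\to[0,\infty)$ be even, and let $m>0$. If $\mathbb EF(\theta)\le m$ for every dominated $\theta$, then there is an even convex function $\Phi\ge F$ with $\mathbb E\Phi(z)\le m$.*

*Proof.* Let $\mathcal C$ be the set of even convex functions $\Phi\ge0$ with $\mathbb E\Phi(z)\le m$. A convex function is at least $\Phi(x)$ on a half-space whose boundary contains $x$. So $\Phi(x)\le m/\mathbb P(z_1\ge|x|)$ for all $\Phi\in\mathcal C$. Locally bounded families of convex functions are locally equi-Lipschitz. By Arzelà–Ascoli and Fatou's lemma, $\mathcal C$ is compact under locally uniform convergence. It therefore suffices to find, for each finite set $V\subset\mathbb R^p$, some $\Phi\in\mathcal C$ with $\Phi\ge F$ on $V$.

Suppose there is none. Separation in $\mathbb R^V$ gives weights $w_x\ge0$, not all zero, with
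$$\sup_{\Phi\in\mathcal C}\sum_{x\in V}w_x\Phi(x)<\sum_{x\in V}w_xF(x).$$
The supremum is positive, because the constant $m$ lies in $\mathcal C$. Rescale the weights so that it equals $m$. Then $\sum_xw_x\Psi(x)\le\mathbb E\Psi(z)$ for every even convex $\Psi\ge0$. In particular $\sum_xw_x\le1$.

Let $\theta$ put mass $w_x/2$ on each of $x$ and $-x$, and its remaining mass on 0. Given a convex $\Phi$, apply the last inequality to $\Psi(x)=\frac12(\Phi(x)+\Phi(-x))-\Phi(0)$. This shows that $\theta$ is dominated. But $\mathbb EF(\theta)>m$, a contradiction. ∎

*Proof of Theorem 3.4.* Fix $\beta$, and put $Z=\beta\cdot X$, $a_0=Z$ and $a_{j+1}=\beta\cdot\mathcal Sa_j$. By linearity, $a_j=\langle U_j(X),\beta^{\otimes(j+1)}\rangle$, where $U_0=X$ and $U_{j+1}$ is obtained by applying $\mathcal S$ to each entry of $U_j$. Lemma A.1 gives $\mathbb E\|U_j\|_F^2\le p$. For $C^1$ functions $u$ with polynomially growing derivative, it also gives
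$$\mathbb E[a_ju(Z)]=\mathbb Ea_j\,\mathbb Eu(Z)+\mathbb E[a_{j+1}u'(Z)].$$

Iterating this with $u(x)=x^n$ yields
$$\mathbb EZ^{n+1}=\sum_{j=1}^n\binom nj\,j!\,\mathbb Ea_j\,\mathbb EZ^{n-j}.$$
This is the recursion that determines the cumulants from the moments. Hence $\mathbb Ea_j=\kappa_{j+1}(\beta^{\otimes(j+1)})/j!$. Iterating five times for a general smooth $u$ gives
$$\mathbb E[Zu(Z)]-\operatorname{Var}Z\;\mathbb Eu'(Z)=\sum_{j=2}^4\frac{\kappa_{j+1}(\beta^{\otimes(j+1)})}{j!}\,\mathbb Eu^{(j)}(Z)+\mathbb E[a_5u^{(5)}(Z)]. \tag{10}$$

Given $h\in\mathcal H$, let $u_t(x)=\mathbb Eh'(\sqrt tx+\sqrt{1-t}\,\beta\cdot G)$. Then $|u_t^{(j)}|\le t^{j/2}$ for $j\le5$. By Gaussian integration by parts, the derivative in $t$ of $\mathbb Eh(\sqrt tZ+\sqrt{1-t}\,\beta\cdot G)$ is $1/(2\sqrt t)$ times the left side of (10) with $u=u_t$. Integrating over $t$ gives
$$|\mathbb Eh(Z)-\mathbb Eh(\beta\cdot G)|\le\tfrac16|\mathbb EZ^3|+F(\beta),$$
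where
$$F(\beta)=|\kappa_4(\beta^{\otimes4})|+|\kappa_5(\beta^{\otimes5})|+\mathbb E_X|\langle U_5(X),\beta^{\otimes6}\rangle|.$$

Let $\theta$ be dominated. By Lemmas A.2 and 3.5, each of the first two terms of $F(\theta/\sqrt p)$ has expectation at most $CL^2/p$.

For the third term, fix a tensor $U$. Let $s(\theta)$ be the sign of $\langle U,\theta^{\otimes6}\rangle$, and let primes denote independent copies. Then
$$\mathbb E|\langle U,\theta^{\otimes6}\rangle|\le\|U\|_F\,\big\|\mathbb E\,s(\theta)\theta^{\otimes6}\big\|_F\le\|U\|_F\big(\mathbb E(\theta\cdot\theta')^6\big)^{1/2}.$$
Using domination once in each variable, $\mathbb E(\theta\cdot\theta')^6\le\mathbb E(z\cdot z')^6\le Cp^3$. So the third term of $F(\theta/\sqrt p)$ has expectation at most $Cp^{1/2}p^{3/2}p^{-3}=C/p$.

Lemma A.3, applied to the even function $x\mapsto F(x/\sqrt p)$ with $m=CL^2/p$, now gives a function $\Phi$. Take $\Lambda_4(\beta)=\Phi(\sqrt p\,\beta)$. ∎

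### A.5 Theorem 4.1

**Validity.** Each term of (2) is convex. Put $\Lambda=\Lambda^0+\Lambda^1$. For $h\in\mathcal H$, replacing both groups by Gaussians with the same means and covariances changes the gap by at most $\Lambda(\beta)$. Interpolating the mean and the variance linearly shows that the Gaussian gap is at most $|\beta\cdot\delta|+\frac12|\beta^\top\Gamma\beta|$. Hence $d\le\mathcal P$.

With $q$ components, the same interpolation bounds the Gaussian gap by
$$\sum_a|\beta_a\cdot\delta|+\frac12\sum_{a,b}|\beta_a^\top\Gamma\beta_b|\le\sum_a|\beta_a\cdot\delta|+\frac q2\sum_a\beta_a^\top|\Gamma|\beta_a.$$
Adding the errors from Theorem 3.3(a) proves the last claim of the theorem.

**Optimality.** Let $\Phi$ be valid and convex. The choice $h(x)=x$ gives $|\beta\cdot\delta|\le\Phi(\beta)$.

Next take $h(x)=\cos(x-\beta\cdot\mathbb EX^0)$, and let $v_i=\operatorname{Var}(\beta\cdot X^i)\le|\beta|^2$. The Gaussian gap is
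$$\big|e^{-v_0/2}-e^{-v_1/2}\cos(\beta\cdot\delta)\big|\ge\tfrac12e^{-|\beta|^2/2}|\beta^\top\Gamma\beta|-|\beta\cdot\delta|.$$
It is also at most $\Phi(\beta)+\Lambda(\beta)$. Therefore
$$\tfrac12e^{-|\beta|^2/2}|\beta^\top\Gamma\beta|\le2\Phi(\beta)+\Lambda(\beta). \tag{11}$$

Let $g_+$ and $g_-$ be the projections of $g$ onto the positive and negative eigenspaces of $\Gamma$. We have $\mathbb E[g\mid g_\pm]=g_\pm$. By Jensen's inequality, every convex function has expectation at $g_\pm$ no larger than at $g$. Add (11) at $g_+$ and at $g_-$, and use $|g_\pm|\le|g|$. This gives
$$\tfrac12\mathbb E\big[e^{-|g|^2/2}g^\top|\Gamma|g\big]\le4\mathbb E\Phi(g)+2\mathbb E\Lambda(g).$$
The expectation on the left equals $(1+1/p)^{-p/2-1}\,\mathbb Eg^\top|\Gamma|g$, and the prefactor is at least $1/3$. Thus $\mathbb E\mathcal P(g)\le13\,\mathbb E\Phi(g)+7\,\mathbb E\Lambda(g)$, and $\mathbb E\Lambda(g)\le C\rho$. ∎

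### A.6 Proposition 4.2

The standard one-sided and two-sided exponential laws have Poincaré constant 4 (Bobkov and Ledoux, 1997). So the product laws in (a) and (b) satisfy (P).

**(a)** Let $X^0_j=(E_j-1)/2$, where the $E_j$ are independent standard exponentials. Let $\theta$ be the conditional expectation of $g$ given the indicators of the events $\{z_j>1\}$. The variables $\sqrt p\,\theta_j$ are centered, bounded by 2, and take two values that do not depend on $p$. The positive value has probability less than $1/2$, so their third moment is a positive constant.

Take $h=\sin$, whose expectation under the Gaussian group is zero. The characteristic function of $X^0$ gives
$$d(\theta)\ge\prod_j(1+\theta_j^2/4)^{-1/2}\,|\sin S|,$$
where
$$S=\sum_j\Big(\frac{\theta_j}2-\arctan\frac{\theta_j}2\Big)=\frac1{24}\sum_j\theta_j^3+O(p^{-3/2}).$$
The product is at least $e^{-1/2}$, and $|S|\le1$ for large $p$. By Jensen's inequality, every valid convex $\Phi$ satisfies
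$$\mathbb E\Phi(g)\ge\mathbb E\Phi(\theta)\ge c\,\mathbb ES\ge c/\sqrt p.$$

**(b)** Let the coordinates of $X^0$ be independent with density $e^{-2|x|}$. For $|\beta|\le2$, the choice $h=\cos$ gives
$$d(\beta)\ge\prod_j\Big(1+\frac{\beta_j^2}4\Big)^{-1}-e^{-|\beta|^2/4}\ge e^{-1}\sum_j\Big(\frac{\beta_j^2}4-\log\Big(1+\frac{\beta_j^2}4\Big)\Big)\ge\frac{c|\beta|^4}p.$$
Hence $\mathbb Ed(g)\ge c/p$.

Under any coupling, (1) equals $\beta^\top V\beta$ with $V=\mathbb E(X^0-X^1)(X^0-X^1)^\top$. Each $V_{jj}$ is at least the squared $W_2$ distance between two fixed, distinct laws on the line. So $\operatorname{tr}V\ge cp$. Jensen's inequality in the eigenbasis of $V$ gives $\mathbb E(g^\top Vg)^{1/2}\ge(2\operatorname{tr}V/\pi p)^{1/2}\ge c$.

**(c)** Let $p=m^2$ with $m$ even, and let $X^0=\sqrt m\,O/3$, where $O$ is uniform on $SO(m)$. This law is symmetric and has covariance $I/9$. It satisfies (P) for $m\ge4$, because $SO(m)$ has Poincaré constant at most $4/(m-2)$ in the Frobenius metric (see Meckes, 2019, Chapter 5).

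For $\beta=uv^\top$ with $u,v$ unit vectors, $3\beta\cdot X^0$ is distributed as a coordinate of a uniform point on $\sqrt m\,S^{m-1}$. Its characteristic function is $(1-t^4/4m)e^{-t^2/2}+O(m^{-2})$ (Bobkov et al., 2020, Proposition 3.1). Taking $h=\cos$ shows that $d(uv^\top)\ge c/m$.

Now let $u,v$ be independent and uniform on the sphere. For every matrix $V$,
$$\mathbb E(u^\top Vv)^4\le9\|V\|_F^4/p^2=3\,\mathbb E(g\cdot V)^4.$$
A valid sum of fourth powers $\Phi$ therefore satisfies $3\,\mathbb E\Phi(g)\ge\mathbb E\Phi(uv^\top)\ge c/\sqrt p$.

**(d)** Let $D$ be diagonal, with half of its entries $1$ and half $-1$. Let $X^0$ be the equal mixture of $\mathcal N(0,I+D/2)$ and $\mathcal N(0,I-D/2)$. For $h\in\mathcal H$, the function $v\mapsto\mathbb Eh(\sqrt v\,z_1)$ has second derivative bounded by $1/4$. Hence $d(\beta)\le(\beta^\top D\beta)^2$, and $\mathbb Ed(g)\le2/p$.

Let $g_+$ be the projection of $g$ onto the positive eigenspace of $D$, and let $s=|g_+|^2$. The choice $h=\cos$ gives $d(g_+)\ge e^{-s/2}(\cosh(s/4)-1)$. Since $s\to1/2$ in probability, every valid convex $\Phi$ satisfies $\mathbb E\Phi(g)\ge\mathbb E\Phi(g_+)\ge c$. ∎

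### A.7 Theorem 4.3

For each cell $c=(k,y)$, let $M_c$, $N_c$ and $Q_c$ be the objects of Section A.2 for $\xi^c$. They do not depend on $E$.

The subspace $E$ has an orthonormal basis whose vectors are each uniform on the sphere. The mean of a seminorm on the sphere is its mean at $g$ divided by $\mathbb E|g|\ge1/2$. Apply Markov's inequality to each basis vector and each of the $4K$ seminorms, and then the triangle inequality. With probability at least $1-\eta$,
$$N_c(v)\le C'\rho|v|\quad\text{and}\quad Q_c(v)\le C'|v|\qquad\text{for all }v\in E\text{ and all }c. \tag{12}$$
Here and below, $C'$ depends only on $K,J,\eta$.

Take any $(b,\beta)$ with $|\beta|\le B$ and $d(\beta)\le\varepsilon$. Write $\beta=\beta'+\beta''$ with $\beta'\in E$ and $\beta''\perp E$. Every mean difference $\delta$ lies in $E$, so $|\beta'\cdot\delta|=|\beta\cdot\delta|\le\varepsilon$. Since $\Gamma=0$, (12) gives $\mathcal P(\beta')\le\varepsilon+C'B^3\rho$. Also $|\beta'|\le B$.

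It remains to compare the losses. Let $\pi_c$ be the cell probabilities, let $\mu$ be the logistic function, and put $u_c(t)=\mu(b+\beta'\cdot m^c+t)-y$. By convexity of the loss, and because $\beta''\cdot m^c=0$,
$$\mathcal L(b,\beta)-\mathcal L(b,\beta')\ge\sum_c\pi_c\,\mathbb E\big[u_c(\beta'\cdot\xi^c)\,\beta''\cdot\xi^c\big].$$
Put $f_c(x)=u_c'(\beta'\cdot x)$. By (5), the expectation for cell $c$ equals
$$\sigma^2(\beta''\cdot\beta')\,\mathbb Ef_c+\beta''^\top M_c(f_c)\beta'.$$
The first term is zero. Since $|u_c''|\le1$, we have $[f_c]\le Q_c(\beta')$. So the second term has absolute value at most $|\beta''|N_c(\beta')Q_c(\beta')\le C'B^3\rho$. Hence $\mathcal L(b,\beta')\le\mathcal L(b,\beta)+C'B^3\rho$. ∎

### A.8 Proposition 5.1

**(a)** We claim that some $R$ has the following property. Every centered variable with variance at most $B^2$, whose cumulants of orders $3,\dots,R$ are at most $1/R$ in absolute value, is within $\varepsilon/2$ in $W_1$ of the Gaussian with the same variance.

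Otherwise, take a counterexample for each $R$, and pass to a subsequence along which the variances converge. All moments then converge to those of a Gaussian, possibly degenerate. The method of moments gives convergence in law. The bounded variances upgrade this to convergence in $W_1$, a contradiction.

The $W_1$ distance in question is always at most $2B$, and $|\kappa_r(\beta^{\otimes r})|\le B^{r-1}N_r(\beta)$. So for each group the distance is at most
$$\frac\varepsilon2+2BR\sum_{r=3}^RB^{r-1}N_r(\beta).$$
Functions in $\mathcal H$ are 1-Lipschitz, so the Gaussian comparison in Section A.5 completes the proof.

**(b)** The seminorm $N_r(z)$ is the norm of a matrix Gaussian series. Its variance parameters are the squared norms of the one-slot and two-slot flattenings of $\kappa_r$. Lemma A.2 and (3) give
$$\mathbb EN_r(g)\le C(r-1)!\sqrt{rL/p}. \tag{13}$$

**(c)** Under (P), each centered coordinate has moments of order at most $2R^2$ bounded in terms of $R$ alone, by Lemma A.2. Each entry of $\kappa_r$, for $2\le r\le R$, is a fixed polynomial in the moments about the true mean. Its plug-in estimate is the same polynomial in the corresponding sample moments. So each entry is estimated with expected error $O_R(n^{-1/2})$, as is each entry of the mean.

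An operator norm is at most the sum of the absolute values of the entries. The map $\Gamma\mapsto|\Gamma|$ is 1-Lipschitz in the Frobenius norm on symmetric matrices. Summing over the $O_R(p^R)$ entries gives the claim. ∎

### A.9 Proposition 5.2

Let $X$ be either centered feature vector, and let $|\beta|\le B<1$. By Lemma A.2, the cumulant series of $\beta\cdot X$ has radius of convergence greater than 1. So does its exponential, which is the moment series. Therefore $\mathbb E\cosh(\beta\cdot X)<\infty$, and
$$\log\mathbb Ee^{\beta\cdot X}=\tfrac12\operatorname{Var}(\beta\cdot X)+\sum_{r\ge3}\frac{\kappa_r(\beta^{\otimes r})}{r!}.$$
Restore the means and subtract the identities for the two groups. This proves the inequality with
$$\Lambda(\beta)=\sum_{r\ge3}\frac{B^{r-1}}{r!}\big(N_r^0(\beta)+N_r^1(\beta)\big).$$
By (13), $\mathbb E\Lambda(g)\le C\sqrt{L/p}\,\sum_{r\ge3}B^{r-1}r^{-1/2}$, and the sum is finite. ∎
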